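# Syntactic safety costs a tower of exponentials in nesting depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every co-safety language definable in Linear Temporal Logic (LTL) is definable in coSafetyLTL, the fragment that applies negation only to propositions and uses only *tomorrow* and *until*. The dual holds for safety languages and SafetyLTL. We determine what this theorem costs in the nesting depth of temporal operators.

For formulas of depth $d\ge 2$ over $n\ge\log_2(4d)$ propositions, the worst-case depth of an optimal coSafetyLTL equivalent is a tower of $d-1$ exponentials with $n+O(\log n)$ on top. In particular, depth two already requires unbounded depth as $n$ grows, while depth one does not. The lower bound holds even if *tomorrow* and *eventually* are not counted. Adding finitely many monotone $\omega$-regular co-safety future modalities weakens it by at most a constant factor. The cost remains nonelementary over a single proposition.

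For the same $d$ and $n$, the tower lower bound also holds in both directions between coSafetyLTL and the formulas $\mathsf F\alpha$ with $\alpha$ pure past. In contrast, depth $5d+4$ always suffices if past operators may be mixed with those of coSafetyLTL.

## 1. Introduction

Linear Temporal Logic (LTL) specifies sets of infinite words. Such a set is a *safety* language if every violation shows in a finite prefix, and a *co-safety* language if every success does. Verification of these languages reduces to reasoning about finite words [KV01].

The LTL-definable co-safety languages have several syntactic characterizations. They are exactly the languages of coSafetyLTL [CMP92], and exactly those of the formulas $\mathsf F\alpha$ with $\alpha$ pure past [CMP92, Tho88]. Cimatti, Geatti, Gigante, Montanari and Tonetta [CGG+23] add a first-order fragment, coSafetyFO, and pass through it to get from LTL to coSafetyLTL. The last step of their translation is nonelementary. They ask whether it can be made more efficient, and how coSafetyLTL and $\mathsf F\alpha$ compare in succinctness.

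We study these translations with respect to *nesting depth*, the temporal counterpart of quantifier rank. A co-safety language of LTL depth $d$ has a coSafetyFO definition of rank $2d+1$. We show that the return to coSafetyLTL must cost a tower, whatever translation is used, although the language had a shallow temporal definition to begin with.

Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$, and take logarithms to base two. The table gives our bounds for co-safety languages of LTL depth $d\ge2$ over $n$ propositions. The lower bounds assume $2^n\ge4d$.

| Target | Lower bound | Upper bound |
|---|---|---|
| coSafetyLTL | $\exp_{d-1}(n-2)$ | $\exp_{d-1}(n+2+\log(n+1))+d+1$ |
| $\mathsf F\alpha$ | $\exp_{d-1}(n-2)$ | not studied |
| coSafetyLTL with past | not studied | $5d+4$ |
| coSafetyFO (rank) | not studied | $2d+1$ |

Our contribution has three parts.

The first is the lower bound for coSafetyLTL. We show that a shallow syntactically co-safe formula cannot inspect the end of a Zimin word, whereas a semantically co-safe formula of depth two can.

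The second is the upper bound, which has the same tower height. Its proof is direct and reproves the characterization by coSafetyLTL. The same construction gives linear depth once past operators are allowed.

The third compares coSafetyLTL with $\mathsf F\alpha$. Each can be nonelementarily shallower than the other, which answers the depth version of the second question of [CGG+23].

The closest earlier results concern either size or unrestricted LTL. Boker, Lehtinen and Sickert [BLS22] give an elementary size bound for turning semantic into syntactic safety. Artale et al. [AGG+25] prove exponential size gaps between future and past formalisms. Our results are compatible with these: our witnesses of depth $d$ are very long, and we claim no nonelementary gap in size. Stockmeyer's nonelementary bounds for first-order logic [Sto74] concern properties that are hard for full LTL as well.

Etessami and Wilke [EW00] prove that the until hierarchy is strict, and further nesting hierarchies are studied in [TW04, KS05]. These works allow negation everywhere. We know of no earlier bound on the depth that is lost by restricting it. The question is analogous to asking whether a preservation theorem preserves quantifier rank, as in Rossman's equirank theorem [Ros08].

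Section 2 fixes notation. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 treats coSafetyFO and $\mathsf F\alpha$, and Section 6 concludes.

## 2. Preliminaries

Let $\Sigma$ be a set of $n\ge1$ propositions. Words are finite or infinite sequences over $2^\Sigma$, with positions numbered from $0$. A letter also denotes the propositional formula that describes it. All morphisms map letters to nonempty words.

LTL formulas are built from propositions, $\top$ and $\bot$ by Boolean connectives, $\mathsf X$ and $\mathsf U$. The formula $\mathsf X\phi$ holds at $i$ if position $i+1$ exists and satisfies $\phi$. The formula $\phi\,\mathsf U\,\psi$ holds at $i$ if $\psi$ holds at some $j\ge i$ and $\phi$ holds on $[i,j)$. We write $\mathsf F\phi=\top\,\mathsf U\,\phi$ and $\mathsf G\phi=\neg\mathsf F\neg\phi$. The past operators $\mathsf Y$ and $\mathsf S$ are the mirror images of $\mathsf X$ and $\mathsf U$, and $\mathsf Z\phi=\neg\mathsf Y\neg\phi$. "LTL" always means the future logic.

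A formula defines the set of infinite words that satisfy it at position $0$. Its *depth* is the largest number of temporal operators on a branch of its syntax tree. Its *until depth* is defined in the same way, without counting $\mathsf X$, $\mathsf F$ and $\mathsf G$.

A nonempty finite word is a *good prefix* of $L$ if all its infinite extensions are in $L$. The language $L$ is *co-safety* if each of its words has a good prefix, and *safety* if its complement is co-safety. Thus the safety languages are the closed sets of the product topology.

The formulas of coSafetyLTL, also called *positive*, are built from literals, $\top$ and $\bot$ by $\wedge,\vee,\mathsf X,\mathsf U$. We omit the weak tomorrow, which equals $\mathsf X$ on infinite words. Negation turns coSafetyLTL into SafetyLTL and preserves depth, so all our results dualize. Positive formulas are *persistent*: if one holds at a position of a finite word, it holds there in every extension (cf. [CGG+23, Lemmas 3.4 and 3.5]).

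**Definition 2.1.** $\Delta(d,n)$ is the least $D$ such that every co-safety language over $n$ propositions with an LTL definition of depth at most $d$ has a coSafetyLTL definition of depth at most $D$.

The *$k$-type* $\mathrm{tp}_k(u,i)$ is the set of LTL formulas of depth at most $k$ that hold at position $i$ of $u$. Up to equivalence, there are finitely many formulas of depth at most $k$. We write $u\equiv_k v$ if $\mathrm{tp}_k(u,0)=\mathrm{tp}_k(v,0)$.

The *$k$-list* of an interval of $u$ is the sequence of the $k$-types of its positions, computed in $u$, in which only first occurrences are kept. The lists of two adjacent intervals determine the list of their union. The next lemma is standard.

**Lemma 2.2.** Let $u,v$ be nonempty finite words.

1. $\mathrm{tp}_{k+1}(u,i)$ is determined by the $k$-list of $[i,|u|)$ together with $\mathrm{tp}_k(u,i+1)$, or with the fact that $i$ is last.
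2. If $u\equiv_k v$, then $xuz\equiv_k xvz$ for every finite $x$ and every finite or infinite $z$.
3. $u^M\equiv_k u^{M+1}$ for all $M>k$.

*Proof.* (1) The head of the list is $\mathrm{tp}_k(u,i)$, and the next position decides the formulas $\mathsf X\phi$. The formula $\phi\,\mathsf U\,\psi$ holds iff some entry of the list contains $\psi$ and all earlier entries contain $\phi$.

(2) For nonempty $z$, we define a formula $\phi/z$ of the same depth as $\phi$, such that $u,i\models\phi/z$ iff $uz,i\models\phi$. The translation fixes atoms and commutes with Boolean connectives. Let $(\mathsf X\psi)/z$ be $\neg\mathsf X\neg(\psi/z)$ if $z\models\psi$, and $\mathsf X(\psi/z)$ otherwise. Let $(\psi\,\mathsf U\,\chi)/z$ be $(\psi/z)\,\mathsf U\,(\chi/z)$, with the further disjunct $\mathsf G(\psi/z)$ if $z\models\psi\,\mathsf U\,\chi$. This gives $uz\equiv_kvz$. To add $x$, note that a letter $a$ and $\mathrm{tp}_k(w,0)$ determine $\mathrm{tp}_k(aw,0)$, by unfolding each until once.

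(3) The case $k=0$ is clear. If $M>k+1$, induction and (2) give $su^{M}\equiv_k su^{M-1}$ for every suffix $s$ of $u$. So $u^{M+1}$ and $u^M$ have the same $k$-list and the same $k$-type at position $1$. Apply (1). ∎

**Corollary 2.3.** If $L$ has an LTL definition of depth at most $d$, then its set of good prefixes is closed under $\equiv_d$.

## 3. coSafetyLTL needs a tower

We first show what positive formulas cannot see. We then give a hard language of depth two, and finally replace its letters by nested blocks.

### 3.1. Positive formulas on Zimin words

The argument applies to a larger logic, with automaton connectives in the style of [VW94].

**Definition 3.1.** *Extended positive formulas* are built from literals, $\top$ and $\bot$ by $\wedge,\vee,\mathsf X,\mathsf F$ and *connectives*. A connective is a finite nondeterministic automaton whose transitions are labelled by extended positive formulas. It has an initial state and a different final state with no outgoing transition. It holds at position $i$ if some path from the initial to the final state has labels $\phi_0,\dots,\phi_l$ such that each $\phi_s$ holds at position $i+s$.

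The *weight* of a literal or constant is $0$. The operators $\wedge,\vee,\mathsf X,\mathsf F$ take the largest weight of their arguments. A connective with $q$ non-final states adds $q$ to the largest weight of its labels.

These formulas are persistent, and their truth at a position depends only on the suffix starting there. Until is a connective with $q=1$. So a coSafetyLTL formula is an extended positive formula whose weight is its until depth.

More generally, consider a future modality that is monotone in its arguments and whose truth table is an $\omega$-regular co-safety language. It is a connective: take an automaton for the good prefixes, and label each transition by the conjunction of the arguments that its letter makes true. For a fixed finite set of such modalities, weight is at most a constant times depth.

The following words are instances of the Zimin patterns [Zim84].

**Lemma 3.2.** Let $y_1,\dots,y_r$ be finite words with $|y_1|>N\ge1$. Put
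$$W_1=y_1,\qquad W_{j+1}=W_j\,y_{j+1}\,W_j,\qquad u=W_r,\qquad s_j=|u|-|W_j|.$$
Let $v$ be an infinite word that agrees with $u$ on the positions below $s_1+N$, and that contains an occurrence of $u$ starting at a position $\ge s_1+N$. Let $\phi$ be an extended positive formula of weight less than $r$, with fewer than $N$ nested $\mathsf X$. If $u\models\phi$, then $v\models\phi$.

*Proof.* For $1\le j\le r$ and $0\le x<N$, put $z(j,x)=s_j+N-x$. Note that $z(j,x)\le s_1+N$. We prove the following by induction on $\psi$:

> If $\psi$ has weight less than $j$ and at most $x$ nested $\mathsf X$, and $i<z(j,x)$, then $u,i\models\psi$ implies $v,i\models\psi$.

The lemma is the case $j=r$, $x=N-1$, $i=0$.

Literals, constants and Boolean connectives are immediate. For $\mathsf X\psi$, use $i+1<z(j,x-1)$. For $\mathsf F\psi$, the formula $\psi$ holds somewhere in $u$. By persistence it holds in the later occurrence of $u$ in $v$, which lies after $i$.

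Consider a connective with $q$ non-final states. Its labels have weight less than $j-q$, and $j-q\ge1$. By induction, it suffices to find an accepting path on $u$ from $i$ that reads only positions below $z(j-q,x)$.

Take any accepting path, reading the positions $i,\dots,l$, and suppose that $l\ge z(j-q,x)$. The path then reads the $q+1$ positions
$$z(j,x)<z(j-1,x)<\dots<z(j-q,x).$$
Two of them are read from the same state, say $z(h',x)$ and $z(h,x)$ with $j-q\le h<h'\le j$. Their distance is $\delta=s_h-s_{h'}$.

The suffixes of $u$ at $s_h$ and $s_{h'}$ are $W_h$ and $W_{h'}$, and $W_h$ is a prefix of $W_{h'}$. So, for $p\ge s_h$, the suffix at $p$ is a prefix of the suffix at $p-\delta$. By persistence, every label true at $p$ is true at $p-\delta$.

We may therefore remove the loop between the two positions and obtain another accepting path. Since $|W_{h'}|\ge2|W_h|$, this path ends at
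$$l-\delta<s_{h'}+|W_h|\le s_h\le z(j-q,x).\qquad∎$$

### 3.2. A hard language of depth two

**Definition 3.3.** Let $A_r=\{a_2,\dots,a_r,\ b_1,\dots,b_r,\ \#,\ e\}$. Consider the nondeterministic automaton with states $r,\dots,1$ and a sink, with initial state $r$, and with these transitions:

- state $j$ loops on every letter except $b_j$, $\#$ and the $a_i$ with $i>j$;
- state $j\ge2$ may also move to $j-1$ on $a_j$;
- every state moves to the sink on $\#$, and the sink loops on every letter.

Let $K_r\subseteq A_r^\omega$ be the set of words that have an infinite run.

By König's lemma, $K_r$ is a safety language. Membership is unaffected by inserting finitely many copies of $e$ after each letter.

**Lemma 3.4.** $K_r$ is defined by an LTL formula $\kappa_r$ of depth at most two that does not mention $e$.

*Proof.* First consider words without $\#$. Put $H_r=\top$ and $H_j=\mathsf G\neg a_{j+1}$ for $j<r$, and let
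$$
\begin{aligned}
\mathit{stay}_j&=\mathsf G(H_j\to\neg b_j),\\
\mathit{leave}_j&=\mathsf F(H_j\wedge a_j)\ \wedge\ \mathsf F H_{j-1}\ \wedge\ \mathsf G\big((H_j\wedge\mathsf Fa_j)\to\neg b_j\big),\\
\kappa^0_r&=\bigvee_{j=1}^r\Big(\mathit{stay}_j\wedge\bigwedge_{i>j}\mathit{leave}_i\Big).
\end{aligned}
$$
Suppose that an infinite run settles in state $j$. It leaves each state $i>j$ at the last $a_i$ of the word, because lower states cannot read $a_i$. So it reads from state $i$ exactly the positions satisfying $H_i\wedge\mathsf Fa_i$, and from state $j$ exactly those satisfying $H_j$. Hence the $j$-th disjunct holds.

Conversely, the $j$-th disjunct implies that $a_r,\dots,a_{j+1}$ have last occurrences, in this order. Move down at these positions. In state $i$ no $a_{i'}$ with $i'>i$ is met, and the disjunct excludes $b_i$. This gives an infinite run.

To obtain $\kappa_r$, write $\mathsf G$ as $\neg\mathsf F\neg$ in $\kappa_r^0$, and replace every $\mathsf F\psi$ by $\neg\#\,\mathsf U\,\psi$. Nothing changes on words without $\#$. If $y$ has no $\#$, then at each position $\le|y|$, each new subformula has on $y\#z$ the value that the old one has on $ye^\omega$. Finally, both $y\#z\in K_r$ and $ye^\omega\in K_r$ hold iff $y$ has a run. ∎

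**Lemma 3.5.** Let $f:A_r^*\to(2^\Sigma)^*$ be a morphism and $\phi$ an extended positive formula. Suppose that, for every $\sigma\in A_r^\omega$ with at most one $\#$, we have $f(\sigma)\models\phi$ iff $\sigma\notin K_r$. Then $\phi$ has weight at least $r$.

*Proof.* Let $P=|f(e)|$. We first claim that each extended positive $\psi$ has a number $B(\psi)$ with the following property. For all finite $y$ and all $i$, if $\psi$ holds at $i$ in $yf(e)^\omega$, then it holds at $i$ in the prefix of length $\max(i,|y|)+B(\psi)$.

Take $1$ for literals and constants, take the maximum for $\wedge$ and $\vee$, and add $1$ for $\mathsf X$. Treat $\mathsf F$ as a connective. From position $|y|$ on, truth values have period $P$. So a shortest accepting path of a connective does not repeat a pair (state, position modulo $P$) there. Adding $qP$ to the largest bound of the labels therefore suffices. This proves the claim.

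Choose $N\ge B(\phi)$ larger than the nesting of $\mathsf X$ in $\phi$, and put
$$V_1=e^Nb_1e^N,\qquad V_{j+1}=V_j\,a_{j+1}b_{j+1}\,V_j.$$
No run from state $j$ reads all of $V_j$. This is clear for $j=1$. A run from $j+1$ loops on the first $V_j$. It must move down on $a_{j+1}$ to survive $b_{j+1}$, and it then faces $V_j$ in state $j$.

Write $V_r=V^-b_1e^N$. The run just described does read $V^-$. Hence
$$V_re^\omega\notin K_r,\qquad V^-\#\,V_re^\omega\in K_r.$$
So $f(V_re^\omega)\models\phi$. By the claim with $y=f(V^-b_1)$, the finite word $u=f(V_r)$ satisfies $\phi$. If $\phi$ had weight less than $r$, Lemma 3.2 with $W_j=f(V_j)$ would give $f(V^-\#\,V_re^\omega)\models\phi$, a contradiction. ∎

The bound $r$ is exact for the complement of $K_r$. Indeed, "no infinite run starts in state $j$" is expressed by
$$D_j=\big(\neg\#\wedge(\neg a_j\vee\mathsf XD_{j-1})\big)\ \mathsf U\ \Big(b_j\vee\bigvee_{i>j}a_i\Big),$$
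where the left argument is just $\neg\#$ for $j=1$.

### 3.3. Nested blocks

Coding nested sets to reach a tower is a classical device; see [Sto74, DGKS07]. Here each level of the coding may use only one temporal operator, and the result must remain a safety language.

Fix $d\ge2$ and $n$ with $2^n\ge4d$. Put $h=d-2$ and $r=\exp_{d-1}(n-2)$. Reserve $2h$ letters as brackets $\langle_k$ and $\rangle_k$, for $1\le k\le h$. Let $T_0$ be the set of the remaining letters, and let $T_k$ be the set of nonempty subsets of $T_{k-1}$. Then $|T_0|>2^{n-1}$, and by induction $|T_k|>\exp_{k+1}(n-1)$. Hence $|T_h|\ge2r+1$.

Each $t\in T_k$ has a *block* $[t]$ of level $k$ and a formula $\lambda_t$ of depth $k$. For $k=0$, both are the letter $t$. For $k\ge1$ and $t=\{t_1,\dots,t_m\}$, listed in a fixed order, put $[t]=\langle_k\,[t_1]\cdots[t_m]\,\rangle_k$ and
$$\lambda_t=\langle_k\ \wedge\bigwedge_{s\in t}\big(\neg\rangle_k\ \mathsf U\ \lambda_s\big)\ \wedge\bigwedge_{s\in T_{k-1}\setminus t}\neg\big(\neg\rangle_k\ \mathsf U\ \lambda_s\big).$$
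The formulas in $\Lambda_k=\{\lambda_t:t\in T_k\}$ are pairwise inconsistent. Call a word *well formed* if it is a concatenation of blocks of level $h$. By induction on the level, in a well-formed word $\lambda_t$ holds exactly at the first positions of the blocks $[t]$.

**Lemma 3.6.** There is an LTL formula $\mathit{wf}$ of depth at most $d$ such that:

1. every infinite well-formed word satisfies $\mathit{wf}$;
2. $\mathit{wf}$ defines a safety language;
3. on the models of $\mathit{wf}$, the truth of each $\lambda_t$ at a position depends only on a bounded number of letters from that position on.

*Proof.* For a finite set $\Phi$ of formulas, put
$$\mathit{sep}(\Phi,\gamma)=\bigwedge_{\phi\in\Phi}\mathsf G\big(\phi\to\mathsf X(\neg\phi\ \mathsf U\ \gamma)\big).$$
Let $\Lambda_{-1}$ be the set of all letters, and let
$$\mathit{wf}=\bigwedge_{k=0}^{h-1}\Big(\mathit{sep}\big(\Lambda_{k-1},\textstyle\bigvee\Lambda_k\big)\wedge\mathit{sep}\big(\Lambda_k,\ \rangle_{k+1}\big)\Big).$$
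Its depth is at most $h+2=d$.

In a well-formed word, a letter of $T_0$ lies between any two occurrences of the same bracket. Also, two equal blocks of a level $k<h$ lie in different blocks of level $k+1$. This gives (1).

Call a formula *$B$-dense* in a word if it holds somewhere among any $B$ consecutive positions. Suppose that $\bigvee\Phi$ is $B$-dense and that $\mathit{sep}(\Phi,\gamma)$ holds. Among any $B(|\Phi|+1)$ consecutive positions some member of $\Phi$ holds twice, so $\gamma$ is $B(|\Phi|+1)$-dense.

The formula $\bigvee\Lambda_{-1}$ is $1$-dense. So, for a suitable $B$, all models of $\mathit{wf}$ lie in the set $\Omega$ of words in which every $\rangle_k$, and every $\bigvee\Lambda_k$ with $k<h$, is $B$-dense.

When all closing brackets are $B$-dense, the truth of $\lambda_t$ at $i$ depends only on the letters in $[i,i+hB]$. This gives (3), and it shows that $\Omega$ is closed. On $\Omega$, the truth at a position of the argument of each $\mathsf G$ in $\mathit{wf}$ also depends on boundedly many letters. So the models of $\mathit{wf}$ form a closed subset of $\Omega$, which gives (2). ∎

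**Theorem 3.7.** Let $d\ge2$ and $2^n\ge4d$. There is a co-safety language over $n$ propositions, definable in LTL with depth at most $d$, all of whose extended positive definitions have weight at least $\exp_{d-1}(n-2)$. In particular,
$$\Delta(d,n)\ge\exp_{d-1}(n-2),$$
and the bound holds even for the until depth of the coSafetyLTL formula.

*Proof.* Identify $A_r$ with a subset of $T_h$, and put $f(x)=[x]$. For a model $w$ of $\mathit{wf}$, define $\mathrm{dec}(w)\in A_r^\omega$ as follows. Its $i$-th letter is the $x\in A_r$ with $w,i\models\lambda_x$, or $e$ if there is none. By Lemma 3.6, $\mathrm{dec}$ is a continuous map on a closed set. Hence
$$K=\{w: w\models\mathit{wf}\text{ and }\mathrm{dec}(w)\in K_r\}$$
is a safety language. It is defined by the conjunction of $\mathit{wf}$ with the result of substituting $\lambda_x$ for each $x$ in $\kappa_r$. This formula has depth at most $h+2=d$.

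For $\sigma\in A_r^\omega$, the word $\mathrm{dec}(f(\sigma))$ is $\sigma$ with copies of $e$ inserted. So $f(\sigma)\in K$ iff $\sigma\in K_r$. Apply Lemma 3.5 to any extended positive definition of the complement of $K$. ∎

**Corollary 3.8.** Over a single proposition, the following hold.

1. For every $r$, some co-safety language of LTL until depth $0$ requires until depth at least $r$ in coSafetyLTL.
2. $\Delta(d,1)\ge\exp_{d-O(\log d)}(1)$ as $d\to\infty$.

*Proof.* Code a letter $x$ with bits $x_1,\dots,x_n$ by the word $g(x)=110\,x_10\cdots x_n0$ over one proposition $p$. Its length is $\ell=2n+3$. A formula $x^g$ of depth $\ell-1$, using only $\mathsf X$, says that $g(x)$ starts at the current position. In a concatenation of codes, $\mathit{st}=p\wedge\mathsf Xp$ holds exactly where a code starts. The infinite concatenations of codes are defined by
$$\mathit{st}\wedge\mathsf G\Big(\mathit{st}\to\big(\mathsf X^\ell\mathit{st}\wedge\bigvee_xx^g\big)\Big).$$
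Translate $\mathsf X\psi$ as $\mathsf X^\ell\psi^g$, translate $\mathsf F\psi$ as $\mathsf F(\mathit{st}\wedge\psi^g)$, and translate $\psi\,\mathsf U\,\chi$ as $(\mathit{st}\to\psi^g)\,\mathsf U\,(\mathit{st}\wedge\chi^g)$. Together with the displayed formula, this turns a definition of a safety language $K$ into one of $g(K)$. By compactness, $g(K)$ is a safety language.

(1) Let $K$ be the safety language of the words of $K_r$ with at most one $\#$. It is defined by
$$\mathsf G(\#\to\mathsf{XG}\neg\#)\wedge\big((\mathsf G\neg\#\wedge\kappa_r^0)\vee(\mathsf F\#\wedge\kappa_r^1)\big),$$
where $\kappa_r^1$ is built like $\kappa_r$, with $\mathsf F(\psi\wedge\mathsf F\#)$ in place of $\neg\#\,\mathsf U\,\psi$. So the complement of $g(K)$ has until depth $0$. Apply Lemma 3.5 with the morphism $g$.

(2) Take $K$ and $f$ from Theorem 3.7, with $n=\lceil\log4d\rceil$. The formula for $K$ does not nest $\mathsf X$, so $g(K)$ has depth at most $d+2\ell=d+O(\log d)$. By Lemma 3.5 for $g\circ f$, its complement requires weight at least $\exp_{d-1}(1)$. ∎

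## 4. A tower of the same height suffices

By Corollary 2.3, it is enough to find, for each good prefix $u$, a positive formula that holds on all extensions of $u$ and forces some prefix to be $\equiv_d u$. A positive formula cannot test where that prefix ends. We therefore cut $u$ into pieces within which types can be recognized without such a test. Cutting at iterated last occurrences is familiar from the rankers of two-variable logic [WI09].

Fix $d\ge1$ and a finite word $u$ with last position $m\ge1$. Let $\chi_k(i)$ be the conjunction of all positive formulas of depth at most $k$ that hold at position $i$ of $u$. Up to equivalence, this is a finite conjunction. For a set $C$ of positions, a *gap* of $C$ is a maximal nonempty interval of positions outside $C$.

**Definition 4.1.** Let $C_0=\{0,m\}$. Obtain $C_{k+1}$ from $C_k$ by adding, for each gap $I$ of $C_k$ and each $k$-type occurring in $I$, the last position of $I$ with that type.

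For a gap $I$ of $C_k$ and a $k$-type $\tau$ occurring in $I$, put
$$\theta_\tau=\bigvee_{i\in I,\ \mathrm{tp}_k(u,i)=\tau}\chi_k(i),\qquad\bar\theta_\tau=\bigvee_{\rho\ne\tau}\theta_\rho ,$$
where $\rho$ ranges over the $k$-types of $I$. Both $k$ and $I$ will be clear from the context.

If $i\in I$ and $\tau$ precedes $\rho$ in the $k$-list of $[i,\max I]$, then $\bar\theta_\rho\,\mathsf U\,\theta_\tau$ holds at $i$. Hence, in this situation,
$$\chi_{k+1}(i)\ \text{ implies }\ \bar\theta_\rho\ \mathsf U\ \theta_\tau.\tag{1}$$

**Lemma 4.2.** For every gap of $C_k$ and all distinct $k$-types $\tau,\rho$ occurring in it, no position of any word satisfies $\theta_\tau\wedge\theta_\rho$.

*Proof.* For $k=0$, the formula $\chi_0(i)$ determines the letter at $i$.

For the inductive step, let $i,i'$ lie in one gap of $C_{k+1}$, contained in the gap $I$ of $C_k$. Suppose that some position of some word satisfies $\chi_{k+1}(i)\wedge\chi_{k+1}(i')$. We show that $i$ and $i'$ have the same $(k+1)$-type.

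Since $\max I\in C_{k+1}$, both $i+1$ and $i'+1$ are in $I$. The formula $\chi_k(i+1)\wedge\chi_k(i'+1)$ is satisfiable, so by induction these two positions have the same $k$-type.

No last occurrence in $I$ of a $k$-type lies between $i$ and $i'$, ends included. So $[i,\max I]$ and $[i',\max I]$ contain the same $k$-types. If their lists ordered two types $\tau,\rho$ differently, then by (1) one position would satisfy both $\bar\theta_\rho\,\mathsf U\,\theta_\tau$ and $\bar\theta_\tau\,\mathsf U\,\theta_\rho$. The earlier of the two witnesses, or their common position, would contradict the inductive hypothesis. So the lists agree, and Lemma 2.2(1) applies. ∎

Write $\chi(i)=\chi_{d+1}(i)$ and $\beta(c,c')=\bigvee_{c<i<c'}\chi(i)$, where an empty disjunction is $\bot$.

**Definition 4.3.** Let $C\supseteq C_0$ be a set of positions of $u$. A *$C$-map* into an infinite word $w$ is a strictly increasing map $p:C\to\mathbb N$ with $p(0)=0$ such that:

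- $p(c)$ satisfies $\chi(c)$ in $w$, for every $c\in C$;
- for consecutive $c<c'$ in $C$, every position strictly between $p(c)$ and $p(c')$ satisfies $\beta(c,c')$ in $w$.

By persistence, the identity is a $C$-map into every infinite extension of $u$.

**Lemma 4.4.** Suppose that $C\supseteq C_{d-1}$. Suppose also that, for each gap $I$ of $C_{d-1}$, the last entry of the $(d-1)$-list of $I$ is the type of a position in $C\cap I$. If $p$ is a $C$-map into $w$, then $u\equiv_d w_{[0,p(m)]}$.

*Proof.* Let $v=w_{[0,p(m)]}$. We define a map $\pi$ from the positions of $v$ to those of $u$. Put $\pi(p(c))=c$. For $j$ strictly between the images of consecutive $c<c'$ in $C$, choose $\pi(j)\in(c,c')$ such that $w,j\models\chi(\pi(j))$. Thus $w,j\models\chi(\pi(j))$ for all $j$, and $j$ compares with each $p(c)$ as $\pi(j)$ compares with $c$.

Consider the statement
$$\mathrm{tp}_k(v,j)=\mathrm{tp}_k(u,\pi(j))\quad\text{for all positions }j\text{ of }v.\tag{$E_k$}$$
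Clearly $(E_0)$ holds. Assume $(E_k)$ for some $k\le d-1$. We derive the lemma if $k=d-1$, and $(E_{k+1})$ otherwise.

Let $I$ be a gap of $C_k$, and let $I^*$ be the interval $\pi^{-1}(I)$ of $v$. By $(E_k)$, every $k$-type of $I^*$ occurs in $I$. By $(E_k)$ and Lemma 4.2, a position $j\in I^*$ satisfies $\theta_\tau$ in $w$ iff $\mathrm{tp}_k(v,j)=\tau$. This has the following consequence.

> $(*)$ Let $i\in I$ and $j\in I^*$ with $w,j\models\chi_{k+1}(i)$. If $\tau$ precedes $\rho$ in the $k$-list of $[i,\max I]$, and $\rho$ occurs in $[j,\max I^*]$, then $\tau$ occurs there before the first $\rho$.

Indeed, $\bar\theta_\rho\,\mathsf U\,\theta_\tau$ holds at $j$ by (1), and neither of its arguments holds at the first $\rho$.

*Whole gaps.* Write $\min I=c+1$, with $c\in C_k$. The last entry of the $k$-list of $I$ is the type of a position of $C\cap I$. This holds by hypothesis if $k=d-1$, and because $C_{k+1}\subseteq C$ otherwise. So this type occurs in $I^*$. In particular $I^*$ is nonempty, and its first position is $p(c)+1$. That position satisfies $\chi_{k+1}(c+1)$, because $\chi(c)$ implies $\mathsf X\chi_d(c+1)$.

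By $(*)$, all types of $I$ occur in $I^*$. By $(*)$ again, they first occur in the same order. So $I$ and $I^*$ have the same $k$-list.

*Positions of $C_k$.* Let $c\in C_k$. By the previous step and $(E_k)$, the $k$-lists of $u$ from $c$ on and of $v$ from $p(c)$ on agree. So do those from $c+1$ and $p(c)+1$ on, which are both empty if $c=m$. Lemma 2.2(1) gives $\mathrm{tp}_{k+1}(u,c)=\mathrm{tp}_{k+1}(v,p(c))$. For $k=d-1$ and $c=0$, this is the lemma.

*Positions inside a gap, for $k<d-1$.* Let $j\in I^*$ and $i=\pi(j)$. Let $\tau$ be a $k$-type of $I$, and let $c\in C$ be its last occurrence in $I$. By $(E_k)$, its last occurrence in $I^*$ is $p(c)$. Since $i\le c$ iff $j\le p(c)$, the intervals $[i,\max I]$ and $[j,\max I^*]$ contain the same types. By $(*)$ they have the same list. Hence so do the entire suffixes at $i$ and $j$.

It remains to compare the next positions. Recall that $\max I\in C$. If $i<\max I$, then $j+1\in I^*$, and $\chi(i)$ implies $\mathsf X\theta_\tau$ for $\tau=\mathrm{tp}_k(u,i+1)$. If $i=\max I$, then $i$ and $i+1$ are both in $C$, so $p(i+1)=j+1$. In both cases $\mathrm{tp}_k(v,j+1)=\mathrm{tp}_k(u,i+1)$. Lemma 2.2(1) now completes the proof of $(E_{k+1})$. ∎

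**Theorem 4.5.** For all $n\ge1$ we have $\Delta(1,n)\le6$ and, for $d\ge2$,
$$\Delta(d,n)\le\exp_{d-1}\big(n+2+\log(n+1)\big)+d+1.$$

*Proof.* Let $L$ be a co-safety language of depth at most $d$, and let $u$ be a good prefix with $|u|\ge2$. Add one position per gap to $C_{d-1}$, so that the resulting set $C=\{c_0<\dots<c_s\}$ satisfies the hypothesis of Lemma 4.4. Put
$$\psi_s=\chi(c_s),\qquad\psi_i=\chi(c_i)\wedge\mathsf X\big(\beta(c_i,c_{i+1})\ \mathsf U\ \psi_{i+1}\big).$$
The positive formula $\psi^u=\psi_0$ has depth at most $2s+d+1$, and it says that a $C$-map exists. So it holds on all infinite extensions of $u$. By Lemma 4.4 and Corollary 2.3, all its models are in $L$. Thus $L$ is the union of the languages of the formulas $\psi^u$. We bound their depth independently of $u$, which also makes this union finite.

Let $t_k$ be the number of $k$-types of finite words. The set $C_k$ has at most $|C_k|-1$ gaps, so $|C_{k+1}|-1\le(|C_k|-1)(t_k+1)$. Hence
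$$2s\le4\prod_{k=0}^{d-2}(t_k+1).$$
For $d=1$, this gives depth at most $6$.

Let $d\ge2$. We have $t_0=2^n$, and Lemma 2.2(1) gives $t_{k+1}+1\le(t_k+1)^{t_k+1}$. So $t_k+1\le N_k$, where $N_0=2^{n+1}$ and $N_{k+1}=N_k^{N_k}$. Since $\log N_k=(n+1)\prod_{i<k}N_i$, we obtain $2s\le2N_{d-2}\log N_{d-2}$. Finally,
$$2N_k\log N_k\le\exp_{k+1}\big(n+2+\log(n+1)\big).$$
This is an equality for $k=0$. The inductive step follows from $2^{2N_k\log N_k}=N_{k+1}^2\ge2N_{k+1}\log N_{k+1}$. ∎

**Remark 4.6.** The formulas $\psi^u$ have the shape of the $\exists\forall$-formulas of [Rab14] and [CGG+23], with temporal formulas as constraints. Section 3 of [CGG+23] states a normal form for all of coSafetyFO with *quantifier-free* constraints. That statement is too strong, as the co-safety language $(ab)^*c(2^\Sigma)^\omega$ shows. For large $N$, a disjunct true on $(ab)^Nc^\omega$ assigns no existential variable to some two adjacent positions of $(ab)^N$. Swapping their letters preserves the disjunct and leaves the language. We do not use that statement, and Theorem 4.5 independently confirms the characterization by coSafetyLTL.

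The tower in Theorem 4.5 arises because $\psi^u$ visits all the cuts in sequence. With past operators, each cut can be reached from the end of the prefix in at most $d$ jumps. Let *coSafetyLTL with past* be coSafetyLTL extended by $\mathsf Y$, $\mathsf Z$ and $\mathsf S$. This logic still defines only co-safety languages; see [BDM+26, Proposition 9].

**Theorem 4.7.** Every co-safety language of LTL depth at most $d$, with $d\ge1$, is definable in coSafetyLTL with past at depth at most $5d+4$.

*Proof.* Let $u$ be a good prefix with $|u|\ge2$. The set $C=C_d$ satisfies the hypothesis of Lemma 4.4.

If $c\in C_{k+1}\setminus C_k$ lies in the gap $I$ of $C_k$, call $c^+=\max I+1\in C_k$ its *parent*. For consecutive $c<c'$ in $C$, let $E(c,c')$ be the closure of $\{0,c,c',m\}$ under taking parents. It has at most $2d+2$ elements. For such a set $E=\{e_0<\dots<e_s\}$, put
$$\eta_0=\chi(e_0)\wedge\mathsf Z\bot,\qquad\eta_{i+1}=\chi(e_{i+1})\wedge\mathsf Y\big(\beta(e_i,e_{i+1})\ \mathsf S\ \eta_i\big),\qquad\eta^E=\eta_s.$$
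Then $\eta^E$ holds at a position $j$ iff there is an $E$-map with $p(m)=j$. The formula
$$\mathsf F\bigwedge_{c<c'\text{ consecutive in }C}\eta^{E(c,c')}$$
has depth at most $1+2(2d+1)+(d+1)=5d+4$, and it holds on all infinite extensions of $u$.

Suppose that the conjunction holds at position $j$ of $w$. We show that the witnessing maps agree wherever two of them are defined. They agree on $0$ and $m$. Let $p$ be one of them, and let $c\in C_{k+1}\setminus C_k$ be in its domain, with $k$-type $\tau$. The positions of $u$ strictly between $c$ and $c^+$ lie in the same gap of $C_k$ as $c$, and have $k$-types other than $\tau$. So $p(c)$ satisfies $\theta_\tau$, and all positions strictly between $p(c)$ and $p(c^+)$ satisfy $\bar\theta_\tau$. By Lemma 4.2, $p(c)$ is the last position before $p(c^+)$ that satisfies $\theta_\tau$. Agreement follows by induction on $k$.

The maps therefore combine into one map on $C$. It is a $C$-map, since each condition of Definition 4.3 concerns a single element or a consecutive pair. By Lemma 4.4 and Corollary 2.3, $w$ has a good prefix. As before, take the disjunction over all $u$, which is finite up to equivalence. ∎

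## 5. Comparison with related fragments

### 5.1. coSafetyFO

The logic coSafetyFO consists of the first-order formulas in negation normal form whose quantifiers have the forms $\exists y(x<y\wedge\dots)$ and $\forall y(x<y<z\to\dots)$. A formula with one free variable defines a language by setting that variable to $0$. The next bound combines the relativization used in [CGG+23, Section 4] with Corollary 2.3.

**Proposition 5.1.** Every co-safety language of LTL depth at most $d$ has a coSafetyFO definition of quantifier rank at most $2d+1$.

*Proof.* By Corollary 2.3, the good prefixes are defined, on finite words, by an LTL formula of depth at most $d$. Its standard first-order translation $\gamma(x)$ has rank at most $2d$. Put $\gamma$ in negation normal form, restrict its quantifiers to $[x,y]$, and prefix $\exists y\ge x$. Non-strict guards are removed by treating the endpoints separately, which does not increase the rank. ∎

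### 5.2. The normal form $\mathsf F\alpha$

Let $\mu_r=\bigwedge_{i=1}^r(\neg a_i\ \mathsf S\ b_i)$.

**Lemma 5.2.** For every morphism $f$ from $\{a_1,b_1,\dots,a_r,b_r\}^*$ to $(2^\Sigma)^*$, there are finite words $P,Q$, both ending in $a_1\cdots a_r$, such that $f(P)\equiv_{r-1}f(Q)$, and $\mu_r$ holds somewhere in $P$ and nowhere in $Q$.

*Proof.* For $r=1$, take $P=a_1b_1a_1$ and $Q=a_1$. Given $P,Q$ for $r$, put $a=a_{r+1}$, $b=b_{r+1}$, $M=r+1$, and
$$R=(Pa)^M,\qquad D=bQaR,\qquad P'=D\,(bPaR)\,D^M,\qquad Q'=D\,D\,D^M.$$
Both new words end in $a_1\cdots a_ra$.

The formula $\mu_{r+1}$ holds inside the factor $bP$ of $P'$. In $Q'$, the formula $\neg a\,\mathsf S\,b$ holds only on the factors $bQ$. Each of these starts the word or follows $a_1\cdots a_ra$. So all conjuncts of $\mu_r$ are false at its letter $b$, and on the factor $Q$ they take the same values as in $Q$ alone. Hence $\mu_{r+1}$ holds nowhere in $Q'$.

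For the equivalence, put $k=r-1$ and identify words with their images under $f$. We use Lemma 2.2(2) and (3) throughout. Since $bPaR\equiv_kD$, corresponding positions of the first $D$ have the same $k$-type in $P'$ and $Q'$. The same is true in the final $D^M$.

We claim that the middle factors contribute no new type. Every nonempty suffix $s$ of either middle factor is $\equiv_k$ to a suffix $s'$ of $D$. Only two cases need an argument, both for $bPaR$:

- If $s$ starts inside $b$, replace the following $P$ by $Q$.
- If $s=s''(Pa)^M$ with $s''$ a suffix of $Pa$, take $s'=s''(Pa)^{M-1}$.

Then $sD^M\equiv_ks'D^{M+1}$, and the latter has the type of a position of the first $D$. This proves the claim.

So $P'$ and $Q'$ have the same $k$-list. They also have the same $k$-type at position $1$, which lies in the first $D$. Lemma 2.2(1) gives $P'\equiv_{k+1}Q'$. ∎

**Theorem 5.3.** Let $d\ge2$, $2^n\ge4d$ and $r=\exp_{d-1}(n-2)$. Over $n$ propositions, with $\alpha$ ranging over pure past formulas:

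1. some formula $\mathsf F\alpha$ of depth at most $d$ has no equivalent of depth less than $r$ in LTL, and hence none in coSafetyLTL;
2. some coSafetyLTL formula of depth at most $d$ has no equivalent $\mathsf F\alpha$ of depth less than $r$.

*Proof.* We use the blocks of Section 3.3. At an opening bracket $\langle_k$ of a well-formed word, $\neg(\neg\rangle_k\,\mathsf U\,\lambda_s)$ is equivalent to $\neg\lambda_s\,\mathsf U\,\rangle_k$. By induction on $k$, for each $t\in T_k$ there are therefore positive formulas $\lambda_t^+$ and $\lambda_t^-$ of depth $k$ that agree with $\lambda_t$ and $\neg\lambda_t$ on well-formed words.

Choose distinct $a_1,b_1,\dots,a_r,b_r,e$ in $T_h$, let $f(x)=[x]$, and put
$$\nu=\bigwedge_{i=1}^r\big(\lambda^-_{a_i}\ \mathsf U\ \lambda^+_{b_i}\big).$$
This formula has depth at most $d-1$. It holds somewhere in $f(\sigma)$ iff $\bigwedge_i(\neg a_i\,\mathsf U\,b_i)$ holds somewhere in $\sigma$.

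Let a tilde denote the reverse of a finite word or the mirror image of a formula. Let $\tilde f$ be the morphism that maps each letter $x$ to the reverse of $[x]$. Then $\tilde\nu$ holds somewhere in $\tilde f(\sigma)$ iff $\mu_r$ holds somewhere in $\sigma$. Take $P$ and $Q$ from Lemma 5.2 for $\tilde f$.

(1) The formula $\mathsf F\tilde\nu$ is true on $\tilde f(Pe^\omega)$ and false on $\tilde f(Qe^\omega)$. These words are $\equiv_{r-1}$ by Lemma 2.2(2).

(2) The formula $\mathsf F\nu$ is true on $f(\tilde Pe^\omega)$ and false on $f(\tilde Qe^\omega)$. Suppose that it is equivalent to a formula $\mathsf F\alpha$ of depth less than $r$. Then $\alpha$ holds somewhere in $f(\tilde Pe^l)$ for some $l$. By reversal, $\tilde f(e^lP)\models\mathsf F\tilde\alpha$. Lemma 2.2(2) gives $\tilde f(e^lQ)\models\mathsf F\tilde\alpha$. So $\alpha$ holds somewhere in $f(\tilde Qe^l)$, and hence in $f(\tilde Qe^\omega)$, a contradiction. ∎

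## 6. Conclusions

For $d\ge2$ and $2^n\ge4d$, making a co-safety formula of depth $d$ syntactically co-safe requires, in the worst case, depth $\exp_{d-1}(n+O(\log n))$. No finite set of monotone $\omega$-regular co-safety future modalities removes the tower, and neither does the normal form $\mathsf F\alpha$. The cost is linear in coSafetyFO and in coSafetyLTL with past, both of which can inspect a prefix in either direction after fixing its end. The dual statements hold for safety.

Two questions remain. Over a fixed set of propositions, our bounds on the height of the tower differ by $O(\log d)$. It would also be useful to know whether the least until depth of a coSafetyLTL definition of a given language is computable. By Corollary 3.8, this depth is not bounded by any function of the until depth in full LTL.
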